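# A Short Convergence Proof for Mixed Monotonic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matthiesen, Hellings, Jorswieck, and Utschick showed that their branch-reduce-and-bound algorithm for mixed monotonic programming finds a global $\eta$-optimal solution in finitely many iterations if the box selection is bound improving. We give a short, self-contained proof of this theorem. Each box is assigned its volume after the short sides have been rounded up to a fixed length. Summing over the stored boxes gives a nonnegative potential that drops by at least one per iteration. No subsequences, search trees, or estimates of diameters and aspect ratios are needed, and the only fact taken from analysis is uniform continuity on a compact set. The proof holds for every selection rule and yields an explicit iteration bound, which is attained by an example.**

***Index Terms*—Global optimization, mixed monotonic programming, branch-and-bound, finite termination, potential function**

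## I. Introduction

Many resource allocation problems in interference networks are nonconvex but built from monotonic terms. Mixed monotonic programming (MMP), introduced in [1] as a generalization of monotonic optimization [2], uses this structure to bound the objective on a box with a single function evaluation. The bound drives a branch-reduce-and-bound (BRB) algorithm, whose convergence is the main theorem of that work [1, Thm. 1].

The substance of the theorem is that the algorithm stops. For subdivision methods, this is usually shown in one of three ways.

The first is a limit argument. One assumes an infinite run, extracts a nested sequence of boxes with best bounds, invokes the exhaustiveness of bisection, and passes to the limit [3, Thm. IV.3], [4, Cor. 6.2, Prop. 6.1]. This is the route of [1], and it is the reason for the hypothesis on the selection rule.

The second is a depth argument. One arranges the boxes in a tree, estimates how fast their diameters decay along a branch, and counts the nodes down to the resulting depth; see, e.g., [5], [6, App. A], [7, Sec. 7]. It is known that arguments of this type need not depend on the order of traversal, e.g., [8, Rem. 1].

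The third, and the closest to ours, is the volume argument of Balakrishnan, Boyd, and Balemi [9], also presented in [10]. After many iterations, some box has small volume. A separate lemma bounds the aspect ratios, so that this box also has small diameter. That lemma fails for the BRB algorithm, because a reduction can flatten a long box to volume zero. Volume counts also underlie continuous amortization [11], and both depth and volume bounds were recently derived for a relaxed polyblock algorithm [12].

In this paper, we modify the volume so that no control of shapes or diameters is required. Every side shorter than a fixed $\delta$ is counted as if it had length $\delta$. Termination then comes down to the identity $2(V/2-1)=(V-1)-1$, applied to one iteration at a time. The contribution is this potential and the resulting proof. The potential method itself is standard [13]. The observation that uniformly tight bounds dispose of small boxes is found in, e.g., [9], [10], and the optimality of the returned point follows from the usual branch-and-bound invariant, as it does in [1].

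Section II states the problem, and Section III contains the algorithm and the complete proof. Section IV evaluates the iteration bound for two examples.

*Notation:* Vectors are compared entry by entry. For $\boldsymbol r\le\boldsymbol s$ in $\mathbb R^n$, the box $\mathcal M=[\boldsymbol r,\boldsymbol s]$ is the product of the intervals $[r_i,s_i]$. Sides of length zero are allowed. The length of a longest side is $\ell(\mathcal M)=\max_i(s_i-r_i)$.

## II. Mixed Monotonic Programming

Let $\mathcal D$ be a nonempty compact subset of a box $\mathcal M_0\subseteq\mathbb R^n$. We study

$$\max_{\boldsymbol x\in\mathcal D}\ f(\boldsymbol x) \tag{P}$$

under the assumption of [1] that $f$ has an *MMP representation*. This is a continuous function $F:\mathcal M_0\times\mathcal M_0\to\mathbb R$ that is nondecreasing in its first argument, nonincreasing in its second, and satisfies $F(\boldsymbol x,\boldsymbol x)=f(\boldsymbol x)$.

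For a box $\mathcal M=[\boldsymbol r,\boldsymbol s]\subseteq\mathcal M_0$, put $U(\mathcal M)=F(\boldsymbol s,\boldsymbol r)$. The two monotonicity properties give

$$f(\boldsymbol x)\le F(\boldsymbol s,\boldsymbol x)\le U(\mathcal M)\qquad\text{for all }\boldsymbol x\in\mathcal M. \tag{1}$$

Given $\eta>0$, a point $\bar{\boldsymbol x}\in\mathcal D$ is a *global $\eta$-optimal solution* of (P) if $f(\boldsymbol x)\le f(\bar{\boldsymbol x})+\eta$ for all $\boldsymbol x\in\mathcal D$.

## III. Global Optimal Solution of (P)

Algorithm 1 restates the method of [1]. It maintains a collection $\mathscr R_k$ of undecided boxes and the best feasible point found so far, called the incumbent. The value of the incumbent after iteration $k$ is $\gamma_k$, with $\gamma_k=-\infty$ as long as there is none. In particular, $\gamma_k$ is nondecreasing in $k$.

---

**Algorithm 1** The BRB algorithm of [1]

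**Step 0 (Initialization)** Put $\mathscr R_0=\{\mathcal M_0\}$ and $k=1$. A known feasible point may be taken as the initial incumbent.

**Step 1 (Branching)** Pick $\mathcal M_k\in\mathscr R_{k-1}$ and cut it into two closed halves at the midpoint of a longest side.

**Step 2 (Reduction)** Each half may be shrunk to a subbox, or discarded, provided that it loses no $\boldsymbol x\in\mathcal D$ with $f(\boldsymbol x)>\gamma_k$. Call the resulting boxes *new*.

**Step 3 (Incumbent)** Sample a feasible point from every new box that meets $\mathcal D$. The best sample becomes the incumbent if its value exceeds $\gamma_{k-1}$.

**Step 4 (Pruning)** Keep those new boxes $\mathcal M$ that meet $\mathcal D$ and satisfy $U(\mathcal M)>\gamma_k+\eta$. Form $\mathscr R_k$ from $\mathscr R_{k-1}$ by removing $\mathcal M_k$ and adding the kept boxes.

**Step 5 (Termination)** Stop and return the incumbent if $\mathscr R_k$ is empty. One may also do so if $U(\mathcal M)\le\gamma_k+\eta$ for all $\mathcal M\in\mathscr R_k$. Otherwise, increase $k$ by one and repeat from Step 1.

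---

Step 2 is phrased with $\gamma_k$, as in [1]. An implementation can meet this condition by using the available value $\gamma_{k-1}\le\gamma_k$.

The selection in Step 1 is *bound improving* if it always returns, after finitely many iterations, to a box with the largest $U$. Convergence is stated in [1, Thm. 1] for such selections. The following theorem contains that statement.

**Theorem 1:** *For every selection rule, Algorithm 1 stops after finitely many iterations and returns a global $\eta$-optimal solution of* (P).

*Proof:* The function $F$ is uniformly continuous on the compact set $\mathcal M_0\times\mathcal M_0$. For $\boldsymbol x\in\mathcal M=[\boldsymbol r,\boldsymbol s]$, the points $(\boldsymbol s,\boldsymbol r)$ and $(\boldsymbol x,\boldsymbol x)$ differ by at most $\ell(\mathcal M)$ in each entry. Hence, there is a $\delta>0$ such that

$$U(\mathcal M)\le f(\boldsymbol x)+\eta\quad\text{whenever } \boldsymbol x\in\mathcal M\subseteq\mathcal M_0\text{ and }\ell(\mathcal M)<2\delta. \tag{2}$$

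A box $\mathcal M$ kept in Step 4 contains a sample $\boldsymbol x$ with $f(\boldsymbol x)+\eta\le\gamma_k+\eta<U(\mathcal M)$, so $\ell(\mathcal M)\ge2\delta$. Thus, if $\ell(\mathcal M_0)<2\delta$, nothing is kept and the first iteration is the last. Otherwise, every side cut in Step 1 has length at least $2\delta$. Define

$$V([\boldsymbol r,\boldsymbol s])=\prod_{i=1}^n\max\Big\{1,\frac{s_i-r_i}{\delta}\Big\},\qquad \Phi_k=\sum_{\mathcal M\in\mathscr R_k}\big(V(\mathcal M)-1\big). \tag{3}$$

Halving a side of length at least $2\delta$ halves $V$. Replacing $\mathcal M_k$ by its two halves therefore changes its contribution to the sum from $V(\mathcal M_k)-1$ to $V(\mathcal M_k)-2$. Shrinking or dropping boxes cannot increase the sum, since $V$ is monotonic under inclusion and $V\ge1$. Consequently,

$$0\le\Phi_k\le\Phi_0-k, \tag{4}$$

and the algorithm stops.

Let $K$ be the last iteration, and suppose that some $\boldsymbol x\in\mathcal D$ has $f(\boldsymbol x)>\gamma_K+\eta$. By (1), every box $\mathcal M\subseteq\mathcal M_0$ containing $\boldsymbol x$ satisfies

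$$U(\mathcal M)\ge f(\boldsymbol x)>\gamma_k+\eta\qquad\text{for all }k\le K. \tag{5}$$

The point $\boldsymbol x$ starts in $\mathcal M_0$. Branching leaves it in one of the halves, and by (5), neither reduction nor pruning removes it. So $\mathscr R_K$ contains a box satisfying (5), which contradicts both tests in Step 5. Hence, $f\le\gamma_K+\eta$ on $\mathcal D$. Since $\mathcal D\ne\emptyset$, this forces $\gamma_K>-\infty$, so an incumbent exists and is $\eta$-optimal. $\blacksquare$

*Remark 1 (Number of Iterations):* By (4) and the one-iteration case, every $\delta$ that satisfies (2) gives

$$K\le\max\{1,\ V(\mathcal M_0)-1\}. \tag{6}$$

This bound is independent of $\mathcal D$ and of the rules for selection, reduction, and sampling. It also holds for $\mathcal D=\emptyset$, where the algorithm stops after one iteration without an incumbent. $\lozenge$

*Remark 2 (Relative Tolerance):* In [1, Rem. 1], the threshold $\gamma_k+\eta$ is replaced by $(1+\eta)\gamma_k$. Suppose that $\mu=\min_{\mathcal D}f>0$, and choose $\delta$ in (2) for the tolerance $\eta\mu$. A kept box and its sample satisfy $U(\mathcal M)>(1+\eta)f(\boldsymbol x)\ge f(\boldsymbol x)+\eta\mu$, so termination follows as before. Since $(1+\eta)\gamma_k\ge\gamma_k$, the last paragraph of the proof applies with the new threshold and gives $f\le(1+\eta)\gamma_K$ on $\mathcal D$. Some assumption of this kind is necessary: on the instance in Section IV-B, the relative test never prunes a box. $\lozenge$

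## IV. Application Examples

The following examples illustrate (6). They are not needed for the proof of Theorem 1.

### A. Weighted Sum Rates in the Interference Channel

Consider $n$ users with transmit powers in $\mathcal M_0=[\boldsymbol 0,\boldsymbol P]$, weights $w_i>0$, direct gains $\alpha_i>0$, interference gains $\beta_{ij}\ge0$, and noise variance $\sigma^2>0$. The representation of the weighted sum rate proposed in [1, Sec. IV-A] is

$$F(\boldsymbol x,\boldsymbol y)=\sum_{i=1}^n w_i\log_2\Big(1+\frac{\alpha_ix_i}{N_i}\Big),\qquad N_i=\sigma^2+\beta_{ii}x_i+\sum_{j\ne i}\beta_{ij}y_j. \tag{7}$$

The derivatives of $\ln(1+\alpha_ix_i/N_i)$ with respect to $x_i$ and to $y_j$, $j\neq i$, are

$$\frac{\alpha_i(N_i-\beta_{ii}x_i)}{N_i(N_i+\alpha_ix_i)}\in\Big[0,\frac{\alpha_i}{\sigma^2}\Big]\qquad\text{and}\qquad\frac{-\beta_{ij}\alpha_ix_i}{N_i(N_i+\alpha_ix_i)}\in\Big[-\frac{\beta_{ij}}{\sigma^2},0\Big],$$

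respectively. By the mean value theorem, $U(\mathcal M)-f(\boldsymbol x)\le C\,\ell(\mathcal M)$ for all $\boldsymbol x\in\mathcal M\subseteq\mathcal M_0$, where

$$C=\frac{1}{\sigma^2\ln2}\sum_{i=1}^n w_i\Big(\alpha_i+\sum_{j\ne i}\beta_{ij}\Big). \tag{8}$$

Thus, $\delta=\eta/(2C)$ satisfies (2), and Algorithm 1 needs at most $\prod_{i=1}^n\max\{1,2CP_i/\eta\}$ iterations, with or without minimum rate constraints.

### B. An Instance That Attains the Bound

Let $\mathcal D=\mathcal M_0=[0,1]^n$, $f=0$, and $F(\boldsymbol x,\boldsymbol y)=\max_i(x_i-y_i)$, and use no reduction. Then $U(\mathcal M)=\ell(\mathcal M)$, and $\gamma_k=0$ for $k\ge1$. Fix an integer $m\ge1$ and a tolerance with $2^{-m}\le\eta<2^{1-m}$.

All side lengths are powers of two, so a new box is kept exactly if it has a side of length at least $2^{1-m}$. Only such sides are cut, and the algorithm cannot stop while a box is stored. The pruned boxes are therefore the $2^{mn}$ cubes of side $2^{-m}$ that tile $\mathcal M_0$. Each cut adds one piece to the tiling, so $K=2^{mn}-1$ for every selection rule.

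On the other hand, $\delta=\eta/2$ satisfies (2), and (6) reads $K\le(2/\eta)^n-1$. For $\eta$ close enough to $2^{1-m}$, the integer part of the right-hand side is exactly $2^{mn}-1$.

## V. Discussion

The potential (3) differs from the total volume of the stored boxes in two ways, and each removes a step of the earlier proofs. Rounding up the short sides keeps $V\ge1$ however flat a box becomes. This makes the aspect ratio lemma of [9], [10] unnecessary and admits arbitrary reductions. Subtracting one per box turns the conservation of volume under bisection into a strict decrease. Progress is then visible in every single iteration, so there is no need to follow a branch, to prove that its diameters shrink, or to count the nodes of a tree.

The proof also shows what each hypothesis is used for. Mixed monotonicity enters only through (1), and continuity only through (2). The selection rule does not enter at all, so it can be chosen for speed or memory consumption alone, and depth-first selection is admissible. The feasible sample in Step 3 is essential. Like [1, Thm. 1], Theorem 1 concerns the algorithm with a conclusive feasibility test and does not cover the modified, possibly infinite procedure of [1, Sec. III-A].

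Finally, a representation with tighter bounds satisfies (2) with the same or a larger $\delta$, so its guarantee (6) is at least as good. This is a worst-case statement, and it does not quantify the average run time gains reported in [1].

## References

[1] B. Matthiesen, C. Hellings, E. A. Jorswieck, and W. Utschick, "Mixed monotonic programming for fast global optimization," *IEEE Trans. Signal Process.*, vol. 68, pp. 2529–2544, 2020, arXiv:1910.07853.

[2] H. Tuy, "Monotonic optimization: Problems and solution approaches," *SIAM J. Optim.*, vol. 11, no. 2, pp. 464–494, 2000.

[3] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed. Springer, 1996.

[4] H. Tuy, *Convex Analysis and Global Optimization*, 2nd ed. Springer, 2016.

[5] R. B. Kearfott, "Abstract generalized bisection and a cost bound," *Math. Comp.*, vol. 49, no. 179, pp. 187–202, 1987.

[6] N. Dym, "Quasi branch and bound for smooth global optimization," 2020, arXiv:2005.13728.

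[7] J. Xu and C. Yap, "Effective subdivision algorithm for isolating zeros of real systems of equations, with complexity analysis," 2019, arXiv:1905.03505.

[8] J. Tang and H. Ma, "Unified branch-and-bound search for the Steiner traveling salesman problem on graphs of convex sets," 2026, arXiv:2608.21319.

[9] V. Balakrishnan, S. Boyd, and S. Balemi, "Branch and bound algorithm for computing the minimum stability degree of parameter-dependent linear systems," *Int. J. Robust Nonlinear Control*, vol. 1, no. 4, pp. 295–317, 1991.

[10] S. Boyd, A. Ghosh, and A. Magnani, "Branch and bound methods," notes for EE392o, Stanford University, 2003.

[11] M. Burr, F. Krahmer, and C. Yap, "Continuous amortization: A non-probabilistic adaptive analysis technique," *Electron. Colloq. Comput. Complex.*, Rep. TR09-136, 2009.

[12] A. Rashwan, "Refined outer-approximation algorithms for monotonic optimisation," 2026, arXiv:2608.13694.

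[13] R. E. Tarjan, "Amortized computational complexity," *SIAM J. Algebraic Discrete Methods*, vol. 6, no. 2, pp. 306–318, 1985.
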